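# Sharp Tradeoffs Between Delay and Completion Time in an Energy Harvesting System

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study an energy harvesting transmitter with an unlimited battery and with energy and data arrivals known in advance. We ask how much later than the minimum completion time $T^*$ the delay-minimal policy can finish. If the marginal power is convex in the rate and no energy arrives after $T^*$, it finishes by $4T^*/3$, and this constant is sharp. Later harvests can postpone completion. For the Gaussian channel, with $R$ the total data divided by $T^*$, the worst factor is asymptotic to $8/(9R)$ as $R\to0$. When all data is available initially, we find this factor exactly for every $R$. For the same channel, no policy is guaranteed to be within a constant factor of both optima. As $R\to0$, the best simultaneous factor is asymptotic to $\sqrt{3/(4R)}$ for the delay and to $(2/(9R))^{1/3}$ for the gross delay.

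## I. INTRODUCTION

We study a transmitter that must deliver arriving data using energy collected from its environment. Its schedule can be judged by the departure time of the last bit or by the average waiting time of all bits.

Reference [1] minimized the first quantity and obtained piecewise constant powers. Reference [2] minimized the second and obtained powers that, on the Gaussian channel, decrease linearly between arrivals. Reference [3] extended [2] to finite batteries and data buffers. Reference [4] treated slotted fading channels and pointed out that the extent to which the two objectives are related had not been analyzed. It showed that their optimal powers tend to move in opposite directions. In processor speed scaling, [5] and [6] optimize flow time and makespan separately under an energy budget.

To our knowledge, no worst-case comparison of the two objectives is known for this system. In the example of [2], the delay-minimal policy finishes at time 203 and the fastest policy at time 191, which suggests that the conflict is mild. Classical scheduling suggests the same. Reference [7] showed that a broad class of problems always admits a schedule within a factor 2 of both the optimal makespan and the optimal average completion time. Reference [8] improved the factor to 1.806.

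In this paper, we determine the size of the conflict and trace it to energy that arrives after $T^*$. Without such energy, the delay-minimal policy finishes by $4T^*/3$ whenever the marginal power is convex in the rate (Theorem 1). Reference [2] observes that sufficiently late energy goes unused. For the Gaussian channel, we quantify how late, with an exact worst case when all data arrives at time zero (Theorem 2).

We then impose a deadline $cT^*$ on the Gaussian channel. We find the worst-case loss in delay, with its leading constant, when $cR\to0$ and $c$ stays away from 1 (Theorems 3 and 4). In particular, no analogue of the guarantee in [7] holds, even with one data packet and two harvests. The construction in [7] appends a fastest schedule to a truncated delay-optimal one. Here, the first part may already have spent the energy that the second part needs.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

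We use the model of [2]. Finitely many positive amounts of energy arrive, the first at time 0. Finitely many data packets of sizes $B_n>0$ arrive at times $t_n^b$, with $t_0^b=0$. Let $E_a(t)$ and $B_a(t)$ be the energy and data that arrive strictly before $t$, and let $B=\sum_nB_n$.

Transmitting at rate $s$ takes power $P(s)$. We assume that $P$ is increasing, strictly convex and continuously differentiable, with $P(0)=0$ and $P'(\infty)=\infty$. The *Gaussian channel* has rate $\log(1+p)$ at power $p$, so that $P(s)=e^s-1$. A policy is a rate function $s\ge0$ such that, for all $t$,

$$\int_0^tP(s)\le E_a(t),\qquad \int_0^ts\le B_a(t),\qquad \int_0^\infty s=B. \tag{1}$$

Its gross delay and its delay are

$$D_g(s)=\int_0^\infty t\,s(t)\,dt,\qquad D(s)=\int_0^\infty\Big(B_a(t)-\int_0^ts\Big)dt=D_g(s)-\sum_nB_nt_n^b. \tag{2}$$

We assume that some policy finishes in finite time. Let $u_0$ be a fastest policy [1], let $T^*$ be its completion time, and put $R=B/T^*$. All data arrives strictly before $T^*$. Let $T_D$ be the completion time of the delay-minimal policy.

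Multiplying all times, energies and packet sizes by one constant preserves $R$ and all ratios studied below. We use this to normalize time.

## III. COMPLETION TIME OF THE DELAY-MINIMAL POLICY

We proceed in three steps. First, we convert the existence of a fast policy into an inequality for the Lagrange multipliers of the delay problem. Next, we deduce the factor $4/3$. Last, we account for late harvests.

### A. The Multipliers and a Comparison Inequality

Lemma 1 is the structure found in [2], with an optional deadline. We include a proof in the rate variable, in which the problem is convex (see also [4]).

**Lemma 1** *For $L\in(T^*,\infty]$, there is a unique policy $s$ of least delay among those finishing by $L$. It is characterized by the existence of step functions $\lambda(t),\mu(t)$ with the following properties.*

*(a) On $(0,L)$, $s(t)$ maximizes $(\mu(t)-t)a-\lambda(t)P(a)$ over $a\ge0$. Where $\lambda(t)=0$, we have $\mu(t)\le t$ and $s(t)=0$.*

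*(b) $\lambda$ is a non-negative combination of indicators of intervals $(0,\tau]$, $\tau\le L$, with the energy constraint tight at $\tau$. Likewise, $\mu$ is a non-negative combination of indicators of intervals $(t_n^b,\infty)$ with the data constraint tight at $t_n^b$.*

**Proof:** It suffices to impose the energy constraint at the harvesting times in $(0,L)$ and at $L$. Relax the data constraints to $\int_{t_n^b}^Ls\ge\sum_{j\ge n}B_j$, and minimize $D_g$.

A minimizing sequence is uniformly integrable because $P$ is superlinear, and it is tight because $D_g$ is bounded. Weak compactness in $L^1$ and convexity therefore give a minimizer. Every minimizer sends exactly $B$, since otherwise we could delete its earliest bits. Hence it satisfies (1).

For $\theta>1$ with $\theta T^*<L$, the policy $u_0(t/\theta)/\theta$ satisfies each energy constraint strictly. Mixing it, with a sufficiently small weight, with a large constant rate on $[0,\theta T^*]$ makes the relaxed data constraints strict as well.

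A convex program with finitely many inequality constraints and a strictly feasible point has non-negative multipliers for which every minimizer minimizes the Lagrangian and satisfies complementary slackness [9, Sec. 8.3]. This gives (a) and (b), after changing $s$ on a null set. The maximizer in (a) is unique almost everywhere, so $s$ is unique. Sufficiency of (a) and (b) is weak duality. ■

Let $\bar\mu$ be the final value of $\mu(t)$. Let $u$ be any policy, possibly violating the deadline, and put $q=\int_L^\infty u$. By (b), for every real $\xi$,

$$\int_0^L\big[(\mu(t)+\xi)s-\lambda(t)P(s)\big]dt\le\int_0^L\big[(\mu(t)+\xi)u-\lambda(t)P(u)\big]dt+(\bar\mu+\xi)q. \tag{3}$$

Let $\sigma$ be the inverse of $P'$, extended by zero below $P'(0)$. The multipliers at time $t$ define a decreasing *ramp* $s_t(y)=\sigma\big((\mu(t)-y)/\lambda(t)\big)$, with $s_t(t)=s(t)$. Put

$$G_t(x)=\max_{a\ge0}\{(\mu(t)-x)a-\lambda(t)P(a)\}=\int_x^\infty s_t(y)\,dy, \tag{4}$$

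$$J_t(x)=G_t(x)-G_t(t)-(t-x)s(t)=\int_x^t\big(s_t(y)-s_t(t)\big)dy. \tag{5}$$

If $\lambda(t)=0$, we need $G_t(x)$ only for $x\ge t$, where it is zero.

Now fix $T\in[T^*,L)$ with $\bar\lambda:=\lambda(T)>0$. The choice $T=T^*$ is always allowed, since otherwise $s$ would finish before $T^*$. Note that $\mu(t)=\bar\mu$ for $t\ge T$. Write $\bar s=s_T$ and $\bar G=G_T$. The ramp $\bar s$ reaches zero at

$$m=\bar\mu-\bar\lambda P'(0).$$

Let $\tau\in[T,L]$ be the right end of the interval on which $\lambda(t)=\bar\lambda$. Since $\lambda$ is non-increasing and $\mu$ is non-decreasing, we have $s\le\bar s$ on $(0,\tau)$. Similarly, $s(t)\ge\bar s(t)$ and $G_t(t)\ge\bar G(t)$ on $(T,L)$. The energy constraint is tight at $\tau$, so

$$0<E_a(T)\le\int_0^LP(\bar s). \tag{6}$$

In particular, $m>0$.

**Lemma 2** *For every $x\le T$,*

$$\int_T^L\big[\bar G(t)+(t-x)\bar s(t)\big]dt\le\int_0^TJ_t(x)\,dt, \tag{7}$$

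$$(\bar\mu-x)\int_\tau^Ls\le\int_0^TJ_t(x)\,dt. \tag{8}$$

**Proof:** Take $u=u_0$ and $\xi=-x$ in (3). The right side is at most $\int_0^TG_t(x)\,dt$, and the left integrand is $G_t(t)+(t-x)s(t)$. Subtracting the part over $(0,T)$ gives (7).

By (b), inequality (3) remains valid when $\lambda(t)$ is replaced by zero for $t>\tau$. The left integrand is then unchanged on $(0,T)$, non-negative on $(T,\tau)$, and equal to $(\bar\mu-x)s$ afterwards. This gives (8). ■

### B. The Factor 4/3

Define $S(y)=\bar s(m-y)=\sigma(P'(0)+y/\bar\lambda)$ and $\Gamma(y)=\int_0^yS$.

Suppose that $P'$ is convex. Then $S$ is concave on $[0,\infty)$ with $S(0)=0$, and hence subadditive. For $t\le T$ we have $\lambda(t)\ge\bar\lambda$, so $|s_t(y)-s_t(t)|\le S(|y-t|)$. Thus

$$J_t(x)\le\Gamma(|t-x|),\qquad t\le T. \tag{9}$$

This bound does not depend on how often the multipliers changed before $T$.

**Lemma 3** *If $P'$ is convex and $L\ge4T/3$, then $m\le4T/3$.*

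**Proof:** Normalize $T=9$, and suppose that $m>12$. Take $x=4$ in (7). Restricting its left side to $(9,12)$ and substituting $y=12-t$ shows that this side strictly exceeds

$$\int_0^3\big[\Gamma(y)+(8-y)S(y)\big]dy=\int_0^3(11-2y)S(y)\,dy.$$

By (9), the right side is at most $\int_0^5[(4-y)^++(5-y)]S(y)\,dy$. Therefore

$$2\int_0^3S(y)\,dy<\int_3^5\big[(4-y)^++(5-y)\big]S(y)\,dy.$$

Put $k=S(3)/3$. By concavity, $S(y)\ge ky$ on $[0,3]$ and $S(y)\le ky$ on $[3,5]$. The left side is thus at least $9k$, while the right side is at most $(5/3+22/3)k=9k$. This is a contradiction. ■

**Theorem 1** *Let $P'$ be convex, and let $t_e$ be the last harvesting time. For arbitrary energy and data arrivals,*

$$T_D\le\tfrac43\max\{T^*,t_e\}.$$

*If $P$ is twice continuously differentiable near 0 with $P''(0)>0$, as for the Gaussian channel, the constant cannot be reduced.*

**Proof:** Take $L=\infty$ and any $T>\max\{T^*,t_e\}$. If $\lambda(T)=0$, then $T_D\le T$. Otherwise $s=\bar s$ after $T$, and Lemma 3 gives $T_D\le\max\{T,m\}\le4T/3$. Letting $T$ decrease proves the bound.

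For sharpness, let $s(t)=\sigma(P'(0)+\epsilon(1-t))$. Supply at time 0 exactly the energy $E$ and the data $B$ that it uses. By Lemma 1, $s$ is delay-minimal, so $T_D=1$. By Jensen's inequality, $T^*$ solves $TP(B/T)=E$, whose left side is decreasing in $T$. With $b=P''(0)$, for fixed $T$ and $\epsilon\to0$,

$$B\sim\frac{\epsilon}{2b},\qquad E-P'(0)B\sim\frac{\epsilon^2}{6b},\qquad TP(B/T)-P'(0)B\sim\frac{\epsilon^2}{8bT}.$$

Hence $T^*\to3/4$. ■

Theorem 1 also covers $P(s)=s^\alpha$ for $\alpha\ge2$. In two further cases, we can reduce the problem to one packet and one harvest. Let $\bar B=\int_0^\infty\bar s$ and $\bar E=\int_0^\infty P(\bar s)$.

**Lemma 4** *Let $L=\infty$. Suppose that $P'$ is concave, or that the channel is Gaussian and all data arrives at time 0. Then $TP(\bar B/T)\le\bar E$.*

**Proof:** We claim that, for $t\le T$, we have $|s_t'(y)|\le|\bar s'(y)|$ for almost every $y$. In the first case this holds because $\sigma$ is convex, $\mu(t)\le\bar\mu$ and $\lambda(t)\ge\bar\lambda$. In the second case, $|s_t'(y)|$ equals $1/(\bar\mu-y)$ for $y<\bar\mu-\lambda(t)$ and vanishes afterwards.

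By (5), it follows that $J_t(x)\le\bar G(x)-\bar G(t)-(t-x)\bar s(t)$. Then (7) becomes

$$(\bar\mu-x)\bar B-\bar\lambda\bar E\le T\bar G(x).$$

Choose $x$ with $\bar s(x)=\bar B/T$. Since $\bar B>0$ and $\bar B\ge T\bar s(T)$, we have $x\le T$. By (4), the right side equals $(\bar\mu-x)\bar B-\bar\lambda TP(\bar B/T)$. ■

**Corollary 1** *For $P(s)=s^\alpha$ with $1<\alpha\le2$, the best constant in the bound of Theorem 1 is $(k+1)^{k+1}/(k+2)^k$, where $k=1/(\alpha-1)$.*

**Proof:** Here $\bar s(t)=\bar s(0)(1-t/m)^k$ on $[0,m]$. Thus $\bar B=\bar s(0)m/(k+1)$ and $\bar E=\bar s(0)^\alpha m/(k+2)$. Lemma 4 bounds $m/T$ by the stated constant, and we conclude as in Theorem 1. One packet and one harvest give equality. ■

This constant diverges as $\alpha\to1$. Thus convexity of $P$ alone gives no universal bound.

### C. The Effect of Late Harvests

From now on the channel is Gaussian, so $m=\bar\mu-\bar\lambda$ and $P(\bar s(t))=(m-t)^+/\bar\lambda$. When $T=T^*=1$, Jensen's inequality for $u_0$ and (6) give

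$$R\le e^R-1\le E_a(1)\le\frac1{\bar\lambda}\int_0^L(m-t)^+dt\le\frac{m^2}{2\bar\lambda}. \tag{10}$$

The power profile $(\ell-t)^+$ uses energy $\ell^2/2$ and sends $h(\ell)=(1+\ell)\log(1+\ell)-\ell$. Define $R_\ell$ and $g$ by

$$\frac{e^{R_\ell}-1}{R_\ell}=\frac{\ell^2}{2h(\ell)},\qquad g(R_\ell)=\frac{(1+\ell)R_\ell}{h(\ell)}. \tag{11}$$

The function $h(\ell)/\ell^2=\int_0^1\frac{1-y}{1+\ell y}\,dy$ decreases from $1/2$ to 0. Hence $R_\ell$ increases from 0 to $\infty$, and $g$ is defined on $(0,\infty)$. As $\ell\to0$ we have $R_\ell\sim2\ell/3$, so $g(R)\sim8/(9R)$ as $R\to0$. As $\ell\to\infty$ we have $R_\ell\sim\log\ell$, so $g(\infty)=1$.

**Theorem 2** *On the Gaussian channel, for arbitrary arrivals,*

$$\frac{T_D}{T^*}\le\frac43+\frac{8}{9(e^R-1)}.$$

*Among instances with a given $R$ in which all data arrives at time 0, the supremum of $T_D/T^*$ is exactly $g(R)$.*

**Proof:** Take $L=\infty$ and $T=T^*=1$. By Lemma 1, $T_D\le\bar\mu=m+\bar\lambda$. Lemma 3 and (10) give the first assertion.

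Next we show that $g$ is decreasing. Let $Y=Y(\ell)=h(\ell)/R_\ell$, so that $g(R_\ell)=(1+\ell)/Y$ and

$$YP(h(\ell)/Y)=\ell^2/2. \tag{12}$$

The left side is strictly decreasing in $Y$. Jensen's inequality for the profile $(\ell-t)^+$ therefore gives $Y<\ell$. Put $W=R_\ell e^{R_\ell}-e^{R_\ell}+1>0$. Differentiating (12) gives $WY'=e^{R_\ell}\log(1+\ell)-\ell$. Also $WY=h(\ell)e^{R_\ell}-\ell^2/2$. Consequently,

$$W\big((1+\ell)Y'-Y\big)=(\ell-Y)(e^{R_\ell}-1)>0,$$

and $g$ is decreasing.

Now let all data arrive at time 0, and put $\ell=m/\bar\lambda$. Then $\bar B=\bar\lambda h(\ell)$ and $\bar E=\bar\lambda\ell^2/2$. Lemma 4 and (12) give $\bar\lambda\le1/Y$. By (10),

$$e^R-1\le\bar\lambda\ell^2/2\le\ell^2/(2Y)=e^{R_\ell}-1.$$

Thus $R\le R_\ell$, and $T_D\le\bar\lambda(1+\ell)\le g(R_\ell)\le g(R)$.

For the converse, supply energy $\ell^2/2$ and data $h(\ell)$ at time 0. Then $T^*=Y$, $R=R_\ell$, and the delay-minimal power is $(\ell-t)^+$. Add a harvest of any size at a time $t_1\in(\ell,1+\ell)$. This does not change $T^*$.

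If the new delay-minimal policy finished by $t_1$, it would coincide with the old one. Lemma 1(a) would then force $\bar\mu=1+\ell$. The last energy constraint would be slack, so $\lambda(t)=0$ after $t_1$, which forces $\bar\mu\le t_1$. This contradiction shows that $T_D>t_1$. Letting $t_1\uparrow1+\ell$ completes the proof. ■

## IV. THE PRICE OF A DEADLINE

Theorem 2 leaves open whether some other policy is good for both objectives. For $c>1$, let $s$ be the optimal policy with deadline $cT^*$, and let $u$ be the optimal policy without a deadline. Define

$$\rho(c,R)=\sup\frac{D(s)}{D(u)},\qquad\rho_g(c,R)=\sup\frac{D_g(s)}{D_g(u)},$$

where the suprema are over all Gaussian instances with the given $R$. We evaluate both along any sequence of pairs $(c,R)$ such that

$$cR\to0,\qquad\liminf c>1. \tag{13}$$

The answers involve

$$c'=\min\{c,4/3\},\qquad w=\sqrt{3(c'-1)},\qquad\Delta=\frac{1-(1-w)^3}{18}.$$

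Thus $0<\Delta\le1/18$, with equality for $c\ge4/3$.

### A. Preliminary Estimates

We take $T=T^*=1$ and $L=c$, so that $B=R$. All multipliers refer to $s$, and $q=\int_c^\infty u$.

**Lemma 5** *We have $m\le4/3+1/(c-1)$ and*

$$D(s)-D(u)+\frac{\bar\lambda}2\int_0^1(u-s)^2\le\bar\mu q. \tag{14}$$

**Proof:** For $c\ge4/3$, the bound on $m$ follows from Lemma 3. For $c<4/3$, we may assume $m\ge c+1$. Then (7) with $x=1$ and (9) give $(c-1)\Gamma(m-c)\le\Gamma(1)$. Convexity gives $\Gamma(m-c)\ge(m-c)\Gamma(1)$, and the bound follows.

Taking $\xi=0$ in (3) gives

$$D_g(s)-\int_0^ctu\,dt+\int_0^c\Big(G_t(t)-\big[(\mu(t)-t)u-\lambda(t)P(u)\big]\Big)dt\le\bar\mu q.$$

The last integrand is non-negative. On $(0,1)$ it is at least $\bar\lambda(u-s)^2/2$, because $P''\ge1$ and $\lambda(t)\ge\bar\lambda$. This proves (14). ■

The extremal profile at low rates is

$$\phi(t)=\frac1{c'}\Big(1+w-\frac{2wt}{c'}\Big)\quad\text{on }[0,c'],\qquad\phi(t)=0\quad\text{for }t>c'.$$

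It is non-negative, and direct integration gives

$$\int\phi=\int\phi^2=1,\qquad\int t\phi\,dt=\tfrac12-\Delta. \tag{15}$$

**Lemma 6** *Suppose that the only harvest before $c$ is $e^R-1$, at time 0. Under (13), $D_g(s)\ge R\big(\frac12-\Delta-O(R)\big)$.*

**Proof:** Put $f=s/R$. Since $P(a)\ge a+a^2/2$, the energy constraint gives $\int f^2\le2(e^R-1-R)/R^2=1+O(R)$.

On $[0,c]$ we can write $\phi(t)=\beta(m_0-t)^+$, with $\beta=2w/c'^2$. Thus $\phi(t)$ maximizes $\beta(m_0-t)a-a^2/2$ over $a\ge0$. Comparing with $a=f(t)$ and integrating gives

$$\int tf\,dt\ge\frac12-\Delta-\frac{\int f^2-1}{2\beta}. \tag{16}$$

Under (13), $\beta$ is bounded away from zero. ■

### B. The Delay

**Theorem 3** *On the Gaussian channel, under (13),*

$$\rho(c,R)\sim\frac1{24\Delta(c-1)R}.$$

*For $c\ge4/3$, the right side is $3/(4(c-1)R)$.*

**Proof:** *Lower bound.* Let $\psi(t)=1+24\Delta(\frac12-t)$ on $[0,1]$. This is a decreasing probability density with $\psi\ge1/3$, mean $\frac12-2\Delta$, and $\int\psi^2=1+48\Delta^2$.

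For $i=0,\dots,n-1$, let a packet of size $R\int_{i/n}^{(i+1)/n}\psi$ arrive at time $i/n$. Supply energy $e^R-1$ at time 0, and a second harvest at time $c$. The constant rate $R$ is feasible and nothing is faster, so $T^*=1$. The mean arrival time is at most $\frac12-2\Delta$. Lemma 6 therefore gives $D(s)\ge R(\Delta-O(R))$.

Without the deadline, transmit at rate $R\psi$ until the battery is empty, and send the remainder immediately after time $c$. Completing the profile $R\psi$ would require additional energy $24\Delta^2R^2+O(R^3)$. Since $P(a)\ge a$, the remainder is at most this amount. Since $\psi\ge1/3$, the battery empties at time $1-O(R)$.

As $n$ and the second harvest tend to infinity, the delay of this policy tends to a value at most

$$\big(24\Delta^2R^2+O(R^3)\big)\big(c-1+O(R)\big).$$

Dividing the two estimates proves the lower bound.

*Upper bound.* Take any sequence of instances satisfying (13). By Lemma 5 and (10), we may pass to a subsequence along which

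$$c\to c_\infty\in(1,\infty],\qquad m\to m_\infty<\infty,\qquad\bar\lambda R\to\omega<\infty.$$

In the rest of this proof, $\Delta$ and $\phi$ refer to $c_\infty$. Fix $\Lambda>1/(24\Delta)$, and note that $\Lambda>3/4$. It suffices to show that

$$\limsup\,(c-1)R\,\frac{D(s)}{D(u)}\le\Lambda. \tag{17}$$

All data arrives before time 1, so (2) gives

$$D(u)\ge\int_1^\infty(t-1)u\,dt\ge(c-1)q. \tag{18}$$

If $\omega\le\Lambda$, then (17) follows from (14), (18) and $\bar\mu R\to\omega$.

Suppose that $\omega>\Lambda$. Then $\bar\lambda\to\infty$ and $c/\bar\lambda\to0$. On $[0,c_\infty)$ define

$$v(t)=(m_\infty-t)^+,\qquad N=\int v,\qquad A=\int\big(\tfrac12-t\big)v\,dt,\qquad X=\tfrac12\Big(\int v^2-N^2\Big).$$

By (10), $\omega\le N\le m_\infty^2/2$. In particular, $m_\infty>1$. Locally uniformly, $\bar\lambda\bar s\to v$ and $\bar\lambda\bar G\to v^2/2$. Moreover, (9) gives $\bar\lambda J_t(x)\le(t-x)^2/2$ for $t\le1$.

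For $\kappa\ge0$, put $z_\kappa(t)=m_\infty-N+\kappa(t-\frac12)$ and

$$F(\kappa)=\int_1^{c_\infty}\Big[\frac{v^2}2+(t-z_\kappa)v\Big]dt-\frac12\int_0^1(t-z_\kappa)^2dt.$$

Using $(m_\infty-t)v=v^2$, and $v+t=m_\infty$ on $[0,1]$, we obtain

$$F(\kappa)=\int_0^{c_\infty}\Big[(m_\infty-z_\kappa)v-\frac{v^2}2\Big]dt-\frac12\int_0^1(m_\infty-z_\kappa)^2dt=\kappa A-X-\frac{\kappa^2}{24}.$$

Apply (7) with $x=m_\infty-N\le1/2$, multiply by $\bar\lambda$, and pass to the limit. This gives $F(0)\le0$, that is, $X\ge0$.

Also, $v(t)$ maximizes $(m_\infty-t)a-a^2/2$ over $a\ge0$. Comparing with $a=N\phi(t)$ and using (15) gives $A\ge N\Delta+X$. Now fix $\kappa=N/\Lambda>1$. The last two inequalities yield

$$F(\kappa)\ge\kappa N\Big(\Delta-\frac1{24\Lambda}\Big)>0. \tag{19}$$

We transfer (19) back to the instances. Write $z=z_\kappa=\kappa t-\xi$, and let $K=(\bar\mu+\xi)/(c-1)$. Then $K\to\infty$. With this $\xi$, the left integrand of (3) equals $\kappa ts+G_t(t)+(t-z)s$. By (4), the right integrand is at most

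$$\kappa tu+K(t-1)^+u+G_t\big(z+K(t-1)^+\big).$$

Furthermore, $(\bar\mu+\xi)q\le K\int_c^\infty(t-1)u\,dt$. Together with (18), this gives

$$\kappa\big(D(s)-D(u)\big)+\Psi\le KD(u), \tag{20}$$

where

$$\Psi=\int_0^c\Big[G_t(t)+(t-z)s-G_t\big(z+K(t-1)^+\big)\Big]dt.$$

By (8) with $x=1$, we have $\int_\tau^cs=O(\bar\lambda^{-2})$. Since $s\ge\bar s$ there and $\bar\lambda\bar s\to v$, it follows that $\liminf\tau\ge\min\{m_\infty,c_\infty\}>1$. We split $\bar\lambda\Psi$ into three parts.

- On $(0,1)$, the integrand is $-\bar\lambda J_t(z)\ge-(t-z)^2/2$.
- On $(1,\tau)$, we have $G_t=\bar G$ and $s=\bar s$. Since $\bar\lambda\bar G(x)\le((m-x)^+)^2/2$ and $K\to\infty$, dominated convergence gives the limit $\int_1^{c_\infty}[v^2/2+(t-z)v]\,dt$.
- On $(\tau,c)$, we eventually have $z+K(t-1)\ge t$. Since $G_t$ is non-increasing, this part is at least $-\bar\lambda\,O(c)\int_\tau^cs=-O(c/\bar\lambda)$, which tends to zero.

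Thus $\liminf\bar\lambda\Psi\ge F(\kappa)>0$. By (20), eventually $D(s)/D(u)\le1+K/\kappa$. Finally, $(c-1)RK/\kappa\to\omega\Lambda/N\le\Lambda$, which proves (17). ■

### C. The Gross Delay

The gross delay is the quantity compared numerically in [2]. It is also the counterpart of the total completion time in [7], [8].

**Theorem 4** *On the Gaussian channel, under (13),*

$$\rho_g(c,R)\sim\frac{3(\frac12-\Delta)}{2\sqrt{2cR}}.$$

*For $c\ge4/3$, the right side is $\sqrt{2/(9cR)}$. One data packet and two harvests attain this value asymptotically.*

**Proof:** Put $\epsilon=cR$.

*Lower bound.* Supply data $R$ and energy $e^R-1$ at time 0, and a second harvest at time $c$. Then $T^*=1$, and Lemma 6 applies.

Let $b=\sqrt{2\epsilon}$, and use the power $p(t)=2R(b-t)^+/b^2$, whose total energy is $R$. Since $p-p^2/2\le\log(1+p)\le p$, the unsent data lies between 0 and $2R^2/(3b)$. Send it immediately after time $c$. As the second harvest grows, the gross delay tends to a value at most

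$$\frac{Rb}3+\frac{2cR^2}{3b}=\frac23R\sqrt{2\epsilon}. \tag{21}$$

With Lemma 6, this proves the lower bound.

*Upper bound.* By the lower bound, it suffices to consider instances whose ratio is at least a constant times $\epsilon^{-1/2}$. We may also assume $c\to c_\infty$. Since $D_g(s)\le D_g(u_0)\le R$, we have $D_g(u)=O(R\sqrt\epsilon)$.

We first bound $D_g(s)$ from above. By Markov's inequality, $u$ sends $(1-o(1))R$ by time $\epsilon^{1/4}$. Since $P(a)\ge a$, at least this much data and energy has arrived by then.

Let $f$ be a fixed bounded density with compact support in $(0,c_\infty)$ and $\int f^2<1$. Then $\int_0^1f<1$ by the Cauchy–Schwarz inequality. Thus $Rf$ eventually satisfies both causality constraints up to time 1. After that time all data is available, and the total energy of $Rf$ is

$$R+\frac{R^2}2\int f^2+O(R^3)<e^R-1\le E_a(1).$$

So $Rf$ is eventually a policy that meets the deadline.

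Such densities approximate the profile $\phi$ for $c_\infty$. Indeed, mix $\phi$ with a small weight of the uniform density on its support, trim near the endpoints, and renormalize. Therefore

$$D_g(s)\le R\big(\tfrac12-\Delta+o(1)\big). \tag{22}$$

We next bound $D_g(u)$ from below. By (14) and $cq\le D_g(u)$, the ratio is at most $1+\bar\mu/c$. Since $m$ is bounded, it follows that $\bar\lambda\sim\bar\mu$ and that $\bar\lambda R$ is at least a constant times $\sqrt\epsilon$.

For $t\le1$ and $t\le y<c$, monotonicity of the multipliers gives $s(y)\ge s_t(y)\ge s(t)-(y-t)/\bar\lambda$. Integrating, $R\ge\frac12s(t)\min\{\bar\lambda s(t),c-1\}$. Hence $s(t)/R=O(\epsilon^{-1/4})$ on $(0,1)$. With $\|\cdot\|$ the norm of $L^2[0,1]$, we obtain $\|s/R\|^2=O(\epsilon^{-1/4})$.

Let $M=\int_0^1u/R$ and $x=\int_0^1tu\,dt/R$. Then $M\to1$ and $x=O(\sqrt\epsilon)$. With $b=3x/M$, the Cauchy–Schwarz inequality gives

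$$2x=bM-x\le\int_0^1(b-t)^+\frac uR\,dt\le\sqrt{b^3/3}\;\|u/R\|.$$

Thus $\|u/R\|^2\ge4M^3/(9x)$, which is at least a constant times $\epsilon^{-1/2}$. In particular, $\|s\|=o(\|u\|)$. Since $D(s)\ge D(u)$, inequality (14) now gives $q\ge(1-o(1))\,2R^2/(9x)$. Consequently,

$$\frac{D_g(u)}R\ge x+\frac{cq}R\ge(1-o(1))\Big(x+\frac{2\epsilon}{9x}\Big)\ge(1-o(1))\frac23\sqrt{2\epsilon}.$$

Combining this with (22) completes the proof. ■

Let $C(R)$ be the infimum of the numbers $C$ such that every Gaussian instance with the given $R$ has one policy within a factor $C$ of both the minimum completion time and the minimum delay. Define $C_g(R)$ in the same way for the gross delay.

**Corollary 2** *As $R\to0$,*

$$C(R)\sim\sqrt{\frac3{4R}},\qquad C_g(R)\sim\Big(\frac2{9R}\Big)^{1/3}.$$

**Proof:** A factor $c>1$ is achievable on all instances exactly when $\rho(c,R)\le c$, respectively $\rho_g(c,R)\le c$. Take $c$ equal to $1\pm\eta$ times the claimed value, for fixed $\eta\in(0,1)$. Then (13) holds, and Theorems 3 and 4 apply. ■

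## V. NUMERICAL RESULTS

We illustrate the results by evaluating the formulas above for the Gaussian channel.

First, consider one packet and one initial harvest, with $T^*=1$. The table lists the completion time $\ell/Y$ of the delay-minimal policy. It also lists the supremum $g(R)$ of that time when later harvests are added.

| $\ell$ | $R$ | $T_D$ without later harvests | $g(R)$ |
|---|---|---|---|
| 0.1 | 0.064 | 1.33 | 14.6 |
| 1 | 0.496 | 1.28 | 2.57 |
| 10 | 1.931 | 1.18 | 1.30 |
| 100 | 4.025 | 1.10 | 1.11 |

In the first row, an extra harvest of any size at time 14 moves the completion time from 1.33 to beyond 14.

Next, consider the instance of Theorem 4, with a sufficiently large second harvest. For $R=0.01$ and $c=2$, bounds (16) and (21) show that every policy finishing by $2T^*$ has more than 3.3 times the minimum gross delay. Thus the factor 2 of [7] already fails here. For $R=10^{-4}$ and $c=13$, the same bounds show that no policy is within a factor 13 of both optima. The asymptotic value in Corollary 2 is 13.05.

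Finally, the example of [2] has $T^*=191$ and $T_D=203$. Its harvest at time 230 is unused and may be deleted, after which Theorem 1 gives $T_D<255$. By Theorem 2, no choice of harvests after time 191 could postpone completion beyond about 581.

## VI. CONCLUSIONS

We compared delay and completion time for an offline energy harvesting transmitter with an unlimited battery. When the marginal power is convex and harvesting ends by $T^*$, minimizing delay lengthens the transmission by at most one third. On the Gaussian channel at low rates, later harvests make the two objectives incompatible up to any constant factor. In the extremal instances, a policy achieves low delay by sending most of the data quickly, at a small cost in efficiency, and leaving the shortfall for a distant harvest. We found the leading constants of this tradeoff for both the delay and the gross delay. The exact values of $\rho$ and $\rho_g$ at fixed $R$, and the corresponding questions for finite batteries, remain open.
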